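# On the Complexity of Automating Abstraction-Based Probabilistic Planning

Claude

*Autonomous unpublished manuscript*

## Abstract

An abstraction-based planner such as DRIPS owes its speed to a hand-built network of abstract actions. Ha and Haddawy left open the problem of generating such networks automatically. We study it for explicitly given finite domains whose plans are all the action sequences of a fixed length $T$. The key parameter is the *span* of a network, the greatest length of the sequences it groups together.

Our main result is that, under the Learning with Errors (LWE) assumption, a network can be a cryptographic trapdoor. In the domains we construct, one polynomial-size network lets DRIPS solve each of exponentially many tasks optimally in polynomial time. Under LWE, no polynomial-time algorithm without the network solves a random one of these tasks even approximately.

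Networks of small span confer a limited advantage. We give a planner that uses no network and runs in time $(nm^k)^{O(\log 2S)}$ on any task of size $n$, with at most $m$ alternatives per step, that some network of span $k$ solves with $S$ candidate plans. The dependence of the exponent on $k$ is nearly optimal if LWE is nearly exponentially hard. Finding a good network of small span is nevertheless NP-hard: for span at most $T^\gamma$, with $0<\gamma<1/2$ fixed, it is NP-hard to distinguish cost $T$ from cost $2^{T^{1-2\gamma}}$.

## 1 INTRODUCTION

A decision-theoretic planner looks for a plan of maximal expected utility, and the number of plans grows exponentially with their length. Abstraction-based planners avoid inspecting plans one at a time. They enclose the expected utilities of a whole set of plans in an interval. They discard the set if its interval lies below that of another set, and otherwise they split it.

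Ha and Haddawy [9] developed a theory of this method, later extended in [8]. It covers three types of abstraction: merging the branches of an action (*intra-action*), grouping alternatives (*inter-action*), and composing consecutive actions (*sequential*). The theory says how to describe a group correctly once the group has been chosen. The choice of groups is recorded in a network, which the user of the DRIPS planner [10] must supply. Ha and Haddawy close by naming the automation of this choice as a main open problem.

The problem can be read in two ways. We may want to *generate* a network nearly as good as the best one. Or we may be content to *bypass* the network, using any planner whose running time is comparable to that of DRIPS with the best network. The NP-hardness of planning settles neither question, because hard tasks need not have good networks.

Earlier work on automatic abstraction does not settle them either. Knoblock [14] generates hierarchies for classical planning, and Bäckström and Jonsson [3] show that particular generators can slow a planner down exponentially. Jinnai et al. [13] prove it NP-hard to choose the best options for value iteration, but their underlying planning problem is solvable in polynomial time without options.

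In this paper we prove the following.

- Under the LWE assumption, networks can be neither generated nor bypassed in general (Theorem 3). The hidden network is built with the abstraction procedures of [9], and it is fixed before the utility function is chosen.
- Networks of polylogarithmic span can be bypassed with quasi-polynomial overhead (Theorem 1). This is unconditional, and it covers all three types of abstraction and every refinement strategy.
- Unless P = NP, networks of small span cannot be generated efficiently, even with a nearly exponential loss in cost (Theorem 2).

Section 2 defines networks and runs and proves three lemmas about them. Section 3 presents the planner that needs no network, and Section 4 treats the generation of hierarchies. Section 5 constructs the trapdoor and derives a conditional lower bound in terms of span (Theorem 4). Section 6 discusses related work and the remaining questions.

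**Terminology and Notation.** A *domain* consists of a finite state space $\Omega$, an initial distribution $\mu$, and for each step $t=1,\dots,T$ a set $\mathcal A_t$ of at most $m$ *primitive actions*. Each action has a stochastic matrix on $\Omega$. A *task* is a domain together with a utility function $f:\Omega\to[0,1]$ on final states. All numbers are rational and are listed explicitly, step by step, and $n$ denotes the length of the input.

A *word* on an interval of steps is a choice of one action for each step in the interval. For a word $w$ and a function $g$ on $\Omega$, let $(P_wg)(\omega)$ be the expectation of $g$ after $w$ is executed from state $\omega$. A *plan* is a word $\pi$ on $[1,T]$. Its expected utility is $EU(\pi)=\mu(P_\pi f)$, and $OPT$ is the maximum of this value. Inequalities, maxima and minima of functions are pointwise.

An *abstract action* $\Lambda$ is a set of branches $\langle C_i,P_i,E_i\rangle$. Here $C_i\subseteq\Omega$, $P_i$ is a probability interval, and $E_i$ maps states to sets of states. The Second Projection Rule of [9] sends a state $\omega$ to the set $K(\Lambda,\omega)$ of all mixtures $\sum_{i:\omega\in C_i}\kappa_iQ_i$, where $\kappa_i\in P_i$, the $\kappa_i$ sum to 1, and $Q_i$ is a distribution on $E_i(\omega)$. A sequence of actions is projected by applying the rule again at every state reached. Define the monotone *upper operator*

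$$(\overline\Lambda g)(\omega)=\sup\{Q(g): Q\in K(\Lambda,\omega)\}.$$

The *expected utility interval* $[L,U]$ of a sequence $\Lambda_1\cdots\Lambda_r$ has $U=\mu(\overline\Lambda_1\cdots\overline\Lambda_rf)$, and $L$ is obtained in the same way with infima. We call $\Lambda$ a *correct abstraction* of the sequence if, from every state, its projection contains that of the sequence. In that case

$$\overline\Lambda g\ \ge\ \overline\Lambda_1\cdots\overline\Lambda_r\,g\qquad\text{for all } g. \tag{1}$$

## 2 ABSTRACTION NETWORKS AND RUNS

### 2.1 BASIC DEFINITIONS

**Definition 1 (Networks)** *A network is a rooted acyclic graph in which each node $v$ has an interval of steps, a nonempty set $\Pi(v)$ of words on that interval, and an abstract action $\Lambda_v$. There are three kinds of nodes.*

- *A leaf is a single primitive action.*
- *At a sequential node, the children have consecutive intervals and $\Pi(v)$ is the concatenation of their sets. The action $\Lambda_v$ is a correct abstraction of their sequence.*
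- *At an inter node, the children have the same interval and $\Pi(v)$ is the disjoint union of their sets. The action $\Lambda_v$ is a correct abstraction of each child.*

*Unless we say otherwise, the set at the root is the set of all plans. The size of a network is its number of nodes and edges. Its span is the greatest length of the interval of an inter node or leaf.*

Any correct abstraction is permitted at a node, so intra-action abstraction is included.

**Example 1.** A network of span 1 organizes the alternatives at each step into a tree. We call such a network a *hierarchy*. An inter node whose children are all the primitive actions of a step is called *flat*.

**Example 2.** An inter node that groups several combinations of a test and a subsequent treatment has an interval of length 2. Span above 1 arises exactly when inter-action abstraction is applied on top of sequential abstraction.

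An *abstract plan* $p$ is a sequence of nodes whose intervals tile $[1,T]$. Its *members* form the concatenation $\Pi(p)$ of the sets of these nodes. By correctness, their expected utilities lie in its interval $[L(p),U(p)]$. A *refinement* of $p$ either replaces one sequential node by the sequence of its children, or replaces one inter node by each of its children in turn.

**Definition 2 (Runs)** *A run is a finite tree of refinements starting from the root of a network. Its cost is its number of leaves. It is $\varepsilon$-complete if every leaf $p$ satisfies $U(p)<OPT$ or $U(p)-L(p)\le\varepsilon$.*

DRIPS discards $p$ only when $U(p)<L(p')$ for another candidate $p'$, which implies $U(p)<OPT$. It stops when the remaining plans are primitive. Every finished execution of DRIPS is therefore a $0$-complete run, whatever its refinement strategy. A positive $\varepsilon$ lets the planner stop once the remaining intervals are narrow.

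### 2.2 LEMMAS

Starting at the root, expand sequential nodes until only inter nodes and leaves remain. We call the intervals $I_1,\dots,I_r$ of these nodes the *blocks* of the network. No block is longer than the span. For every abstract plan $p$ in a run, $\Pi(p)$ is a concatenation of sets $\Pi_I(p)$, one for each block $I$. Refining a sequential node changes none of these sets, and refining an inter node splits one of them.

For a set $B$ of words on an interval, put $\overline Bg=\max_{w\in B}P_wg$.

**Lemma 1 (Block Lemma)** *Every abstract plan $p$ in a run satisfies*

$$U(p)\ge\mu\big(\overline{\Pi_{I_1}(p)}\cdots\overline{\Pi_{I_r}(p)}\,f\big).$$

*Proof:* By (1) and induction from the leaves, $\overline\Lambda_vg\ge P_wg$ for every $w\in\Pi(v)$. Expand the sequential nodes of $p$ that lie above the blocks. By (1), this does not increase $U$. Each block $I$ is now tiled by nodes. The composition of their upper operators dominates $P_w$ for every $w\in\Pi_I(p)$, so it dominates $\overline{\Pi_I(p)}$. □

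When all actions below a node $v$ are deterministic, let $E_v(\omega)$ be the set of states reached from $\omega$ by the words in $\Pi(v)$. We call the one-branch action $\langle\Omega,[1,1],E_v\rangle$ the *standard description* of $v$.

**Lemma 2 (Determinism Lemma)** *Standard descriptions are correct, and they can be computed in time polynomial in $|\Omega|$ and the size of the network. For a sequence of nodes with standard descriptions, $(\overline\Lambda_1\cdots\overline\Lambda_rf)(\omega)$ is the largest utility reached from $\omega$ by a word in the concatenation of their sets.*

*Proof:* The effect $E_v$ is the union of the children's effects at an inter node, and their composition at a sequential node. The upper operator maximizes over $E_v(\omega)$. All the claims follow. □

These unions and compositions are what the *combine-branches* and *compose-branches* procedures of [9] compute.

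The last lemma is the classical construction of Bar-Hillel, Perles and Shamir [4]. By an *automaton* we mean a deterministic finite automaton whose transitions may depend on the step.

**Lemma 3 (Intersection Lemma)** *Suppose we are given a network for a set of words of deterministic actions, and an automaton that accepts some of these words. Then we can construct in polynomial time a network for the accepted words in the set.*

*Proof:* First make the sequential nodes binary. For automaton states $\alpha,\alpha'$, let $(v,\alpha,\alpha')$ stand for the words of $\Pi(v)$ that drive $\alpha$ to $\alpha'$.

For a leaf this set is the leaf or is empty. For an inter node it is the union of $(u,\alpha,\alpha')$ over the children $u$. For a sequential node with children $u,u'$, it is the union over $\alpha''$ of the concatenations $(u,\alpha,\alpha'')(u',\alpha'',\alpha')$. The new root is the union of the triples of the old root that lead from the initial state to an accepting state.

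The new unions are disjoint because the automaton is deterministic. Delete the empty nodes and give the others their standard descriptions. □

## 3 PLANNING WITHOUT A NETWORK

A planner competing with an unknown network knows neither its groups nor its blocks. We first construct a single upper bound that works for every division into blocks.

Fix $k$, and call an interval of at most $k$ steps a *window*. A *table* $W$ assigns to each window $I$ a set $W_I$ of words on $I$. It has at most $D=kTm^k$ entries. A plan *fits* $W$ if its restriction to each window $I$ lies in $W_I$. Dynamic programming over the last $k$ actions finds such a plan, or shows that none exists, in time polynomial in $n$ and $D$. If one exists, define

$$g_{T+1}=f,\qquad g_t=\min_{\text{windows } [t,t']}\ \overline{W_{[t,t']}}\;g_{t'+1},\qquad U(W)=\mu(g_1).$$

The minimum is taken separately in each state, so $U(W)$ is also computable in time polynomial in $n$ and $D$.

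Let $p$ occur in a run of a network of span at most $k$. We say that $W$ is *inside* $p$ if $W_I\subseteq\Pi_I(p)$ for every block $I$.

**Lemma 4 (Table Lemma)** *Let $\pi$ fit $W$. Then $EU(\pi)\le U(W)$. If $W$ is inside $p$, then also $\pi\in\Pi(p)$ and $U(W)\le U(p)$.*

*Proof:* We show $P_{\pi_t\cdots\pi_T}f\le g_t$ by backward induction. For every window $[t,t']$, the restriction of $\pi$ lies in $W_{[t,t']}$. Hence the left side is at most $\overline{W_{[t,t']}}\,g_{t'+1}$, and so at most the minimum $g_t$.

If $W$ is inside $p$, then $\pi\in\Pi(p)$ because every block is a window. At the first step of each block, bound the minimum by the term of that block. Lemma 1 then gives $U(W)\le U(p)$. □

The following procedure uses a threshold $\theta$. Its recursion is that of Ehrenfeucht and Haussler [7] and Beame and Pitassi [5]. We write $W[I:=w]$ for the table obtained by replacing $W_I$ with $\{w\}$.

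**Procedure SEARCH$(W,r)$**

1. If no plan fits $W$, or if $U(W)<\theta$, return *refuted*.
2. Take a plan that fits $W$. If its expected utility is at least $\theta-\varepsilon$, report it and end all calls.
3. If $r>0$, call SEARCH$(W[I:=w],r-1)$ for each window $I$ and each $w\in W_I$. As soon as a call returns *refuted*, delete $w$ from $W_I$ and go to step 1.
4. Return *failed*.

By Lemma 4 and induction, the answer *refuted* is sound: no plan fitting the original table has expected utility $\theta$ or more.

**Lemma 5 (Progress Lemma)** *Let $\theta\ge OPT$, and consider an $\varepsilon$-complete run of a network of span at most $k$. If $W$ is inside $p$ and the subtree of the run at $p$ has fewer than $2^{r+1}$ leaves, then SEARCH$(W,r)$ does not fail.*

*Proof:* We use induction on $r$. Suppose the call fails, and let $W$ now denote its final table. Choose a deepest node $p'$ of the subtree such that $W$ is inside $p'$.

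Suppose $p'$ is a leaf. Step 1 did not refute $W$, so $U(p')\ge U(W)\ge\theta\ge OPT$. Completeness then gives $L(p')\ge\theta-\varepsilon$. The plan taken in step 2 is a member of $p'$, so it would have been reported.

Otherwise, by the choice of $p'$, its refinement splits the set of some block $I$. The table is not inside the child with the most leaves. Some $w\in W_I$ therefore belongs to another child $p''$, which has fewer than $2^r$ leaves. In particular $r>0$. The table $W[I:=w]$ is inside $p''$, so by induction its call in step 3 did not fail. Then a plan would have been reported or $w$ deleted, a contradiction. □

**Theorem 1 (The Bypass Theorem)** *There is a deterministic planner that, given only a task and a rational $\varepsilon\ge0$, outputs a plan with expected utility at least $OPT-\varepsilon$. If some network of span at most $k$ has an $\varepsilon$-complete run of cost $S$ on the task, the planner halts in time $(nm^k)^{O(\log 2S)}$.*

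*Proof:* Assume first that $k$ is known. Let $\Delta\le2^n$ be the product of all denominators in the task. Every expected utility is a multiple of $1/\Delta$.

For $r=0,1,2,\dots$, apply SEARCH to the full table with thresholds from $\{0,1/\Delta,\dots,1+1/\Delta\}$. The smallest threshold is never refuted and the largest always is. With $O(n)$ trials, bisection finds a threshold $\theta$ that is not refuted while $\theta+1/\Delta$ is. This does not require the answers to be monotone in $\theta$.

Soundness gives $OPT\le\theta$. If the trial at $\theta$ reported a plan, output it; its expected utility is at least $\theta-\varepsilon\ge OPT-\varepsilon$. Otherwise increase $r$. By Lemma 5, we halt no later than $r=\lfloor\log_2S\rfloor$.

Each call makes at most $D(D+1)$ recursive calls, which gives the stated time. If $k$ is unknown, we run $k=1,\dots,T$ in parallel and take the first output. □

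The bound does not depend on the size of the network or on the effort spent finding its best run. For hierarchies it is $n^{O(\log 2S)}$.

## 4 GENERATING HIERARCHIES

SEARCH regroups the alternatives in every recursive call, whereas a hierarchy must serve all branches of a run with one grouping. The next theorem shows that this requirement makes good hierarchies hard to find.

**Theorem 2 (The Generation Theorem)** *Fix $0<\gamma<1/2$ and $0\le\varepsilon<1/2$. From a 3-CNF formula we can construct in polynomial time a task, of some length $T$, with the following properties.*

*(a) If the formula is satisfiable, some hierarchy has a $0$-complete run of cost at most $T$.*

*(b) From any network of span at most $T^\gamma$ that has an $\varepsilon$-complete run of cost less than $2^{T^{1-2\gamma}}$, we can compute a satisfying assignment in polynomial time.*

*In particular, it is NP-hard to distinguish cost at most $T$ from cost at least $2^{T^{1-2\gamma}}$ for such networks.*

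*Proof:* Let the formula have $\nu$ variables and $c$ clauses, each on three distinct variables. Put

$$X=\lceil(9(\nu+c))^{1/\gamma}\rceil,\qquad k=\lceil X^\gamma\rceil,\qquad h=2\lceil X^{1-2\gamma}\rceil.$$

*The task.* After step 1, each variable receives $h$ steps with action set $\{0,+,-\}$. Each of these steps is preceded by $k-1$ idle steps, whose only action changes nothing. Thus $T=1+k\nu h\le9\nu X^{1-\gamma}\le X$. It follows that $k\ge T^\gamma$ and $h/2\ge T^{1-2\gamma}$.

At the steps of a variable, we call $-$ the *trigger* of its positive literal and $+$ the trigger of its negative literal. The states are *start*, *quit*, *dead*, and the triples (literal, goal, flag), where goal and flag are bits. We begin in *start*.

Step 1 offers an action leading to *quit*, and one action for each clause. A clause action chooses one of the clause's literals and a goal uniformly at random, and sets the flag to 0. Afterwards, the trigger of the chosen literal sets the flag to 1, and the actions $+$ and $-$ send *quit* to *dead*. Nothing else changes the state.

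The utility is 1 if the flag equals the goal, $9/10$ in *quit*, and 0 otherwise. Every plan that starts with a clause has expected utility $1/2$, and $OPT=9/10$.

*Part (a).* Take a satisfying assignment. Use a flat node at step 1. At each step of a variable, first separate the trigger of its true literal from the other two actions, and then separate those two. Use standard descriptions after step 1, and any correct descriptions elsewhere.

Refine step 1. In the branch of a clause, choose a true literal and refine its $h$ steps in turn, always continuing in the child that excludes the trigger. This gives $h+1$ leaves. In each leaf the final flag of that literal is the same for all members, so Lemma 2 gives $U\le5/6<OPT$.

In the *quit* branch, isolate the action $0$ at every step of every variable. This gives the optimal plan and $2\nu h$ leaves with $U=0$. The total cost is $c(h+1)+2\nu h+1\le T$.

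*Part (b).* A block contains at most one step that is not idle. Consider a step of a variable, and the nodes within its block whose intervals contain it. Their sets can be viewed as subsets of $\{0,+,-\}$. Paths to two such nodes can diverge only at an inter node, whose children have disjoint sets. These subsets are therefore nested or disjoint, so $\{0,+\}$ and $\{0,-\}$ do not both occur.

Declare a variable true if $\{0,+\}$ occurs at half or more of its steps. This assignment is computable in polynomial time. Every false literal has at least $h/2$ steps at which the set of its two non-triggers does not occur.

Suppose some clause is false. Let $F$ be the set of plans that start with this clause and never use a trigger of its three literals. Let $p$ be a leaf of an $\varepsilon$-complete run that has a member in $F$. Then $L(p)\le1/2$, so completeness forces $U(p)<1$.

If $p$ allowed the trigger of each of the three literals at some step, Lemma 1 would give $U(p)=1$. Indeed, the bound in that lemma lets us choose actions according to the state. We could choose the clause at step 1, play the trigger when the goal is 1, and follow the member of $F$ when the goal is 0.

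Hence $p$ excludes the trigger of one of the literals at all $h$ steps. At $h/2$ or more of these steps it then allows only one action, while $F$ allows two. Both sets are products over the steps, so $p$ contains at most a fraction $2^{-h/2}$ of $F$. The leaves cover $F$, and so the cost is at least $2^{h/2}\ge2^{T^{1-2\gamma}}$. If the cost is smaller, the assignment must satisfy every clause. □

## 5 NETWORKS AS TRAPDOORS

We now turn to networks of large span. For a large integer $\lambda$, let $q$ be the least prime exceeding $\lambda^7$, and put

$$\ell=\lceil\log_2q\rceil,\qquad M=3\lambda\ell,\qquad\beta=\lfloor q/(10M)\rfloor.$$

Arithmetic is in $\mathbb Z_q$, and $|a|$ is the distance from $a$ to the nearest multiple of $q$. Let $\chi$ be the centered normal distribution with standard deviation $\beta/\sqrt\lambda$, rounded to the nearest integer.

**Assumption (LWE)** *Let $A\in\mathbb Z_q^{M\times\lambda}$ and $x\in\mathbb Z_q^\lambda$ be uniform, and let $e\sim\chi^M$. No probabilistic polynomial-time algorithm recovers $x$ from $(A,Ax+e)$ with non-negligible probability.*

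This is the standard assumption with polynomial modulus and inverse-polynomial noise rate. Regev [18] bases it on the quantum hardness of approximating worst-case lattice problems within polynomial factors.

### 5.1 THE DOMAIN

We generate $A$ in the manner of Micciancio and Peikert [17]. A *stage* is a pair $\sigma=(j,i)$ with $1\le j\le\lambda$ and $0\le i<\ell$. Let $\Gamma$ be the matrix whose row $(j,i)$ is $2^i$ times the $j$th unit vector. Choose $A_0\in\mathbb Z_q^{2\lambda\ell\times\lambda}$ and $R\in\{0,1\}^{\lambda\ell\times2\lambda\ell}$ uniformly, and set

$$A=\begin{pmatrix}A_0\\ \Gamma-RA_0\end{pmatrix}.$$

By the leftover hash lemma [11], for a uniform binary row vector $y$ the pair $(A_0,yA_0)$ is within statistical distance $\sqrt{q^\lambda/2^{2\lambda\ell}}$ of uniform. Hence $A$ is within $\lambda\ell\,2^{-\lambda\ell/2}$ of uniform.

The rows $s^\sigma\in\{0,1\}^M$ of $(R\mid I)$ are the secret. They satisfy $s^{(j,i)}Ax=2^ix_j$ for all $x$.

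A *record* is a vector $z=(b,x,e)$ in $\mathbb Z_q^M\times\mathbb Z_q^\lambda\times\{-\beta,\dots,\beta\}^M$. It has $d=2M+\lambda$ coordinates. Put $Hz=Ax+e-b$, and let $H_1,\dots,H_M$ be the rows of $H$.

**Lemma 6 (Decoding Lemma)** *Let $z^*=(b,x^*,e^*)$ be a record with $Hz^*=0$, and let $a\ne x_j^*$. There is a stage $\sigma$ such that no record $z=(b,x,e)$ with $s^\sigma Hz=0$ has $x_j=a$. In particular, $z^*$ is the only record with first part $b$ that satisfies $Hz=0$.*

*Proof:* Doubling a nonzero residue of size less than $q/4$ doubles its size. So some $i<\ell$ has $|2^i(a-x_j^*)|\ge q/4$. Take $\sigma=(j,i)$. If $s^\sigma Hz=0$, then

$$|2^i(x_j-x_j^*)|=|s^\sigma(e^*-e)|\le2M\beta\le q/5,$$

so $x_j\ne a$. For the last claim, this forces $x=x^*$, and then $e=e^*$. □

A plan writes down a sequence of records, one coordinate per step. The actions at a step are the possible values of that coordinate. For each stage, the plan writes $M$ consecutive records, the odd-numbered ones forwards and the even-numbered ones backwards. At the end it writes one *master record*.

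For a target $b\in\mathbb Z_q^M$, the *basic equations* are the following scalar linear equations in the symbols of the plan:

1. for every two records and every coordinate, the records agree in that coordinate;
2. for every record $z$ and every row $r$, $H_rz=0$;
3. for every record and every $r\le M$, its $r$th coordinate equals $b_r$.

There are $J=O(\lambda^5\ell^5)$ basic equations, which we number from 0. For each $\rho\in\mathbb Z_q$, we form a *fingerprint equation* by multiplying equation number $u$ by $\rho^u$ and adding. All left sides depend only on $A$. The target appears only on the right sides.

A state is a pair consisting of the index of an equation and an accumulator in $\mathbb Z_q$. Initially the accumulator is 0. The equation is a uniformly chosen basic equation with probability $1/(2\lambda)$, and otherwise a uniformly chosen fingerprint equation. Writing a symbol adds its term in the left side of that equation to the accumulator. All actions are thus deterministic, and the domain is computable from $A$ in polynomial time.

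The utility $f_b$ is 1 if the accumulator equals the right side of the equation, and 0 otherwise. We call $b$ *admissible* if it is the first part of a record $z^*$ with $Hz^*=0$. By Lemma 6 there are at least $q^\lambda$ admissible targets. A *random target* is $b=Ax+e$ with $x$ uniform and $e\sim\chi^M$. It is admissible except with probability at most $2Me^{-\lambda/2}$.

**Lemma 7 (Gap Lemma)** *For admissible $b$ and large $\lambda$, the plan $\pi^*$ that writes $z^*$ in every record has expected utility 1. Every other plan has expected utility at most $1/\lambda$.*

*Proof:* By Lemma 6, $\pi^*$ is the only plan that satisfies all basic equations. For any other plan, the residuals of these equations are the coefficients of a nonzero polynomial of degree less than $J$. That plan satisfies fewer than $J$ fingerprint equations, so its expected utility is at most $1/(2\lambda)+J/q\le1/\lambda$. □

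We will use standard descriptions throughout. By Lemma 2, $U(p)$ is then the total probability of the equations that are satisfied by at least one member of $p$. Consequently,

$$\text{if all members of } p \text{ violate the same basic equation, then } U(p)<1. \tag{2}$$

### 5.2 THE NETWORK

The network must be small, contain every plan exactly once, and be independent of the target. It will not check that all records are equal. Instead it compares neighboring records through a one-symbol checksum. The secret selects checksums that preserve exactly the information needed for decoding.

Fix a stage $\sigma$, write $s=s^\sigma$, and let $z^1,\dots,z^M$ be the records of the stage. Define the linear forms

$$u_r=\sum_{r'>r}s_{r'}H_{r'}\qquad(0\le r\le M),$$

so that $u_0=sH$ and $u_M=0$. *Row check $r$* is the condition $H_rz^r=0$. For $r<M$, *link check $r$* is the condition $u_rz^r=u_rz^{r+1}$. We order the checks as row 1, link 1, row 2, link 2, and so on. The words of the stage are partitioned into the following classes.

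- $Good$: all checks hold.
- $Row(r)$: the first check to fail is row check $r$.
- $Link(r,c)$: the first check to fail is link check $r$, and $c$ is the least coordinate in which $z^r$ and $z^{r+1}$ differ.

The coordinate $c$ exists because equal records pass their link check.

**Lemma 8 (Stage Lemma)** *(i) In each class other than $Good$, all words violate the same basic equation. (ii) Every word in $Good$ satisfies $sHz^1=0$. (iii) Given $A$ and $s$, networks for all nonempty classes can be constructed in polynomial time.*

*Proof:* (i) The equation is $H_rz^r=0$ for $Row(r)$, and $z^r_c=z^{r+1}_c$ for $Link(r,c)$.

(ii) We have $u_{r-1}=s_rH_r+u_r$, so row check $r$ gives $u_{r-1}z^r=u_rz^r$. Alternating this with the link checks yields

$$u_0z^1=u_1z^1=u_1z^2=u_2z^2=\dots=u_Mz^M=0.$$

(iii) An automaton with $O(Mq^3)$ states finds the first failing check. While reading record $r$, it keeps the partial sums of $H_rz^r$, of $u_rz^r$ and, if $r>1$, of $u_{r-1}(z^{r-1}-z^r)$. It also remembers the first check that has failed, if any. Applying Lemma 3 to a sequence of flat nodes gives a network for $Row(r)$.

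For $Link(r,c)$, first consider all words in which $c$ is the least coordinate where $z^r$ and $z^{r+1}$ differ. These records are adjacent and are written in opposite directions. Equal coordinates therefore lie at equal distances from their junction.

We build a network outwards from the junction. Let $Y$ be the set constructed so far, initially just the empty word. The next set is the disjoint union of the sets $aYa'$ over the allowed pairs of symbols $(a,a')$. We require $a=a'$ at coordinates below $c$, we require $a\ne a'$ at coordinate $c$, and we impose no condition above $c$. This takes size $O(dq^2)$. We add flat nodes for the other steps of the stage and apply Lemma 3 to obtain $Link(r,c)$.

For $Good$ we use *chain nodes*. Let $N(t,\alpha)$ be the set of words, from step $t$ to the end of the stage, that take the automaton from state $\alpha$ to a final state recording no failure. It is the disjoint union, over the first symbol $a$, of the sets $a\,N(t+1,\alpha_a)$, where $\alpha_a$ is the next state. Empty sets are omitted. Refining a chain node fixes the next symbol of the stage. □

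The *stage node* of $\sigma$ is the inter node whose children are the nonempty classes. The root of our network is the sequence of all stage nodes, followed by a flat node for each step of the master record.

DRIPS refines a candidate with the greatest upper bound and selects the node to refine by priority. We give sequential nodes the highest priority and order the inter nodes as follows:

1. the stage nodes;
2. the chain nodes for the first $M$ steps of each stage;
3. the flat nodes of the master record, first for its $x$-part, then its $b$-part, then its $e$-part;
4. all remaining nodes.

### 5.3 THE MAIN THEOREM

**Theorem 3 (The Trapdoor Theorem)** *The domain, network and priorities above are generated in time polynomial in $\lambda$ and do not depend on the target. For large $\lambda$, the following hold.*

*(a) For every admissible target, DRIPS with this network finds a plan of expected utility 1 and eliminates all other plans, in time polynomial in $\lambda$.*

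*(b) Assume LWE. A probabilistic polynomial-time algorithm that receives the domain and the utility of a random target, but not the network, outputs a plan of expected utility above $1/\lambda$ with only negligible probability. This remains true if it also receives polynomially many independent random targets together with their optimal plans.*

*Proof:* The generation time follows from Lemmas 2 and 8.

(a) The candidate containing $\pi^*$ has $U=1$. We show that whenever it is refined, every child that does not contain $\pi^*$ has $U<1$. By (2), it suffices to name a basic equation violated by all members of that child.

When a stage node is refined, $\pi^*$ lies in $Good$, and Lemma 8(i) covers the other children.

The first $M$ steps of a stage write the $b$-part of its first record. A wrong symbol there violates an equation of type 3. After these refinements, consider any member of the candidate and any stage $\sigma$. Its first record $z^1$ in that stage has first part $b$, and $s^\sigma Hz^1=0$ by Lemma 8(ii).

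Next, consider a child that sets coordinate $x_j$ of the master record to some $a\ne x_j^*$. Lemma 6 gives a stage whose first record has $x_j\ne a$ in every member of the child. All members then violate the type 1 equation that compares this coordinate of that record with the master record.

A wrong symbol in the $b$-part of the master record violates an equation of type 3. Once its $x$-part and $b$-part are fixed, a wrong value of $e_r$ violates its equation $H_rz=0$.

The master record now equals $z^*$. The remaining chain nodes are refined one symbol at a time, and every wrong symbol violates an equation of type 1.

DRIPS therefore always selects the candidate containing $\pi^*$. It reaches $\pi^*$ after at most $\lambda\ell+T$ refinements of inter nodes, each with polynomially many children. At that point $L(\pi^*)=1$, which eliminates all other candidates. Each interval is computed in polynomial time by applying the upper and lower operators from right to left.

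(b) Given an LWE instance $(A,b)$, we build the domain and $f_b$ and run the algorithm. We supply solved examples by drawing further pairs $(x,e)$ ourselves. The resulting experiment is within negligible statistical distance of the one in the theorem, because our matrix is nearly uniform and random targets are almost always admissible.

By Lemma 7, a plan of expected utility above $1/\lambda$ is $\pi^*$, and its master record contains $x$. A non-negligible probability of success would contradict LWE. □

**Corollary 1** *Assume LWE. No planner runs on all tasks in time polynomial in the task size, the size of a network, and the time DRIPS takes with that network, unless it is given the network. Likewise, no polynomial-time generator produces networks and priorities with which DRIPS solves the tasks of Theorem 3 in polynomial time.*

*Proof:* The planner, or the generator followed by DRIPS, would contradict Theorem 3(b). □

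A variant of the construction shows that the exponent in Theorem 1 must grow almost linearly with the span, even when the network is small. It uses a stronger form of the assumption.

**Theorem 4 (The Span Theorem)** *Suppose that for every $\gamma>0$, the LWE problem above cannot be solved with probability $1/2$ in time $2^{\lambda^{1-\gamma}}$. Then for no $\gamma>0$ is there a planner that, given only the task, finds an optimal plan in time*

$$\exp\big(k^{1-\gamma}(\log nSG)^{O(1)}\big)$$

*whenever some network of span $k$ and size $G$ has a $0$-complete run of cost $S$.*

*Proof:* Give each stage a single record $z$, written forwards, and keep the same three types of basic equations. For an interval $I$ of rows, put $H_I=\sum_{r\in I}s_rH_r$. Let $Good$ consist of the records with $H_{[1,M]}z=0$.

For any other record, start with $I=[1,M]$ and halve the interval repeatedly. Keep the left half if its form is nonzero at $z$, and otherwise keep the right half. This preserves $H_Iz\ne0$, so it ends at a row $r$ with $H_rz\ne0$. Assign $z$ to the class $Row(r)$.

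Each class is determined by the values of $O(\log M)$ linear forms. By Lemma 3, it has a network of size $q^{O(\log M)}$. Use chain nodes for $Good$ as before. Parts (i) and (ii) of Lemma 8 still hold, so the run in Theorem 3(a) goes through unchanged.

Now $k=d=O(\lambda\log\lambda)$, both $n$ and $S$ are polynomial in $\lambda$, and $G=\lambda^{O(\log\lambda)}$. We may assume $\gamma<1$. By the reduction in Theorem 3(b), the supposed planner would solve LWE with probability $1-o(1)$ in time $2^{\lambda^{1-\gamma/2}}$. □

## 6 RELATED WORK AND FUTURE RESEARCH

A complete run is a proof that a plan is optimal, so our questions correspond to the automatability of proof systems. The recursion in SEARCH comes from decision-tree learning [7] and tree-like resolution [5]. Kullmann [16] extends it to non-Boolean variables and to oracles at the leaves. Theorem 1 adds the bound $U(W)$, which is at least as tight as every correct abstraction over every division into short blocks, and the treatment of an unknown optimum.

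Hwang and Mitchell [12] show that the way a variable's values are split can change the size of a search exponentially. Atserias and Müller [2] prove that short resolution proofs are NP-hard to find. Theorem 2 has a similar form but a different and more elementary cause, namely that one grouping is shared by all branches.

The idea that a short proof can conceal a cryptographic key is due to Krajíček and Pudlák [15]. It was developed by Bonet, Pitassi and Raz [6], and for LWE by Arteche, Carenini and Gray [1]. Those results concern Frege systems, whose proofs can reason about circuits. Theorem 3 places a key in a network that can only concatenate sequences and group disjoint alternatives, and that must serve all targets at once. The lattice trapdoor itself is that of [17]. To our knowledge, the network of Section 5.2 and its consequences for planning are new.

Several questions remain. We do not know whether the factor $\log S$ in Theorem 1 can be removed. For unrestricted span, our hardness results rest on LWE, and we have not shown that generating networks is NP-hard there. The domains of Section 5 are artificial, and it would be useful to find natural conditions on actions under which long groups can be discovered. Finally, Theorem 1 assumes an explicit state space, and extending it to factored domains would require a compact substitute for $U(W)$.
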